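# The Cost of Adaptive Order Flow for a Portfolio Underwriting AMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The portfolio underwriting AMM of Li, Chaliasos and Xu backs rare-event claims with one reserve $K$. For any fixed book, its liquidity providers lose money with probability at most $\sigma_2$ and it defaults with probability at most $\sigma_1$. We determine how far these guarantees extend when markets resolve one at a time and traders react to the results.

For the probability of a loss, however small, a trader with arbitrarily divisible stakes is exactly as strong as one who knows all outcomes. This holds for every joint law and every valid convex cost function. For default, we take independent markets with probabilities at most $\bar p<\sigma_2$ and let $\sigma_1\to0$. The worst-case default probability then tends to $\bar p$, not to zero. Extra capital helps, with a sharp threshold at twice the reserve. With capital $\Lambda K$, the worst-case default probability is $\Omega(\sigma_1\log(1/\sigma_1))$ for $\Lambda<2$ and $O(\sigma_1)$ for $\Lambda>2$. If positions are capped at $wK$ with $w\le1$, the threshold is $1+w$. The upper bounds follow from a tail inequality showing that adaptivity is asymptotically worth one extra claim.

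**Table 1. Overview.** Worst-case default probability on independent markets with $p_i\le\bar p<\sigma_2$, as $\sigma_1\to0$.

| Capital held | Fixed book | Adaptive order flow |
|---|---|---|
| $K$ | $\le\sigma_1$ | tends to $\bar p$ |
| $\Lambda K$, $1<\Lambda<2$ | $\le\sigma_1$ | $\Omega(\sigma_1\log(1/\sigma_1))$ |
| $\Lambda K$, $\Lambda>2$ | $\le\sigma_1$ | $O(\sigma_1)$, and $\le\sigma_1$ if $\bar p\le\sigma_2/20$ |

## 1 Introduction

A market maker can sell far more rare-event claims than it could pay at once, if it tolerates a small chance of default. The portfolio underwriting AMM (puAMM) of Li, Chaliasos and Xu [1] controls that chance with conditional value-at-risk (CVaR). It charges the CVaR of its book at level $\sigma_2$. It refuses any trade after which premiums and reserve would not cover the CVaR at a stricter level $\sigma_1$. The two levels then bound the probabilities of a loss to the liquidity providers (LPs) and of default.

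These bounds are proved one state at a time. Assumption 1 of [1] carries them over to markets with different resolution dates, which is correct when the book does not depend on the outcomes. On a venue that stays open between resolutions, it does depend on them. A bettor may raise the stake after a miss, or place a second bet only after the first has won. Order timing is left to future work in [1]. We ask what remains of the two protections under such flow, and what it costs to restore them.

**Contributions.** *Adaptivity equals hindsight for LP loss.* Against any valid convex cost function, an adaptive trader can make the LPs lose exactly when the basket of winning markets is priced below its full payout (Theorem 1). A symmetric cost function that keeps the loss guarantee must therefore sell every sufficiently narrow basket at full price (Corollary 1).

*The tail level does not control default.* On independent markets with probabilities at most $\bar p<\sigma_2$, the worst-case default probability is at least $\bar p$ for every $\sigma_1$, and tends to $\bar p$ as $\sigma_1\to0$ (Theorem 2). At the headline parameters of [1], stakes of ordinary size raise it to $1.7\%$, against $\sigma_1=1\%$.

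*Twice the reserve is the threshold.* In the same limit, any capital multiple above two restores default probability $O(\sigma_1)$, and no multiple below two does (Theorem 3). The upper bound rests on a general inequality for Bernoulli sums with predictable weights (Theorem 4).

## 2 Background and Related Work

*Cost-function and risk-measure market making.* Convex cost functions [2], including the logarithmic market scoring rule (LMSR) [3], are usually analyzed through worst-case loss. That bound holds on every path, so adaptivity is harmless. puAMM replaces it by a CVaR bound [4], which concerns the law of the payout and can be affected by how the book was chosen. Parlay markets sell joint outcomes explicitly [5]. Our main construction assembles parlays from single-market trades.

*Decoupling and adaptivity gaps.* puAMM evaluates an adaptively chosen book against a fresh copy of the outcomes. In probability this is the decoupled version of the sum [6]. Known comparisons between a sum and its decoupled version lose multiplicative factors, in moments [7], in moment generating functions [8], and, with sharp constants, in second moments [9]. Stochastic probing has a tight adaptivity gap of two for expectations of monotone submodular functions [10]. Theorem 4 instead compares deep tails, and its loss is additive.

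*Borrowed tools.* Optional stopping is a familiar threat to fixed-sample guarantees, and exponential martingales are the standard remedy [11]. We use them in Theorem 4 and Proposition 2, the former together with Cramér's exponential tilting. Lemma 1 adapts the bisection attack of Ben-Eliezer and Yogev on random sampling [12]. The premium in Corollary 1 is the protection function of Bertsimas and Sim [13]. Here it is forced by a trader who sees only the past.

## 3 Model and Design Problem

### 3.1 Markets and the AMM

Market $i\in[n]$ resolves to $X_i\in\{0,1\}$, where YES has probability $p_i\in(0,\tfrac12]$. A state $q\in\mathbb R^n_{\ge0}$ records the claims sold and pays $L(q)=q\cdot X$. As in [1], a cost function $C$ is *valid* if it is convex, $C(0)=0$, and
$$0\le C(q+\delta e_i)-C(q)\le\delta\qquad\text{for all }q,\ i\text{ and }\delta>0.\tag{1}$$
Let $\operatorname{CVaR}_\sigma(Y)=\inf_\eta\{\eta+\mathbb E(Y-\eta)_+/\sigma\}$ for $\sigma\in(0,1]$. For a deterministic state $q$, write
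$$R_\sigma(q)=\operatorname{CVaR}_\sigma(q\cdot X),\qquad \mu(q)=\sum_ip_iq_i,\qquad B_\sigma(q)=R_\sigma(q)-\mu(q).$$
Given $0<\sigma_1<\sigma_2<1$ and $K>0$, puAMM uses the cost function $C^*=R_{\sigma_2}$ and accepts a state when
$$f(q):=R_{\sigma_1}(q)-R_{\sigma_2}(q)\le K.$$
Since $f(q)\le\mathbf 1^\top q$, every state of total notional at most $K$ is accepted.

*Assumption 1 (Staggered resolution).* Markets resolve in the order $1,\dots,n$, and all claims settle at the end. As in [1], the AMM keeps its supplied law, and resolved positions continue to occupy capacity.

*Assumption 2 (Adaptive flow).* Traders buy only unresolved markets, through accepted trades, and may use the outcomes already revealed. The final state $Q$ is therefore accepted and *predictable*: each $Q_i$ is a function of $X_1,\dots,X_{i-1}$. Expressions such as $R_\sigma(Q)$ denote the deterministic functions above evaluated at $Q$.

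*Assumption 3 (Independent rare events).* From §5 on, the markets are independent and $p_i\le\bar p$, where $\bar p<\sigma_2$ and $\bar p\le\frac12$. Early outcomes then carry no information about later ones. Limits are taken as $\sigma_1\to0$ with $\bar p$ and $\sigma_2$ fixed, unless stated otherwise.

### 3.2 Baseline: Fixed Books

If $Q$ is deterministic, then [1] shows, with $C=C^*$,
$$\Pr[L(Q)>C(Q)+K]\le\sigma_1,\tag{P1}$$
$$\Pr[L(Q)>C(Q)]\le\sigma_2.\tag{P2}$$
To measure the cost of adaptivity, let the operator run the gate with parameter $K$ while holding capital $\Lambda K$. Define
$$\Pi(\Lambda)=\sup\Pr[L(Q)>C^*(Q)+\Lambda K].$$
The supremum is over all $n$, all markets satisfying Assumption 3, and all adaptive flows. Let $\Pi_w(\Lambda)$ be the same supremum when the AMM also enforces $q_i\le wK$. By homogeneity, neither depends on $K$.

> **Problem 1.** Which cost functions satisfy (P2) for every adaptive flow? For which $\Lambda$ is $\Pi(\Lambda)$ of order at most $\sigma_1$?

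## 4 The Premium Frontier under Adaptive Flow

Let $S=\{i:X_i=1\}$ be the set of winners. A trader can place almost all of the notional on $S$ without predicting any outcome.

**Lemma 1 (Sorting).** *For $t>0$ and $\rho\in(0,1)$ there is a predictable $Q$ with positive entries such that, on every outcome, $\mathbf 1^\top Q\le t$ and $\sum_{i\notin S}Q_i\le\rho\,Q_j$ for all $j\in S$.*

*Proof.* Maintain an interval $[l,r]$, initially $[0,2^n]$. At market $i$, let $d=(l+r)/2$ and buy $Q_i=(t/n)(\rho/n)^d$. Set $l=d$ after YES and $r=d$ after NO. At the end $r=l+1$, every winner has exponent at most $l$, and every loser has exponent at least $r$. So each losing stake is at most $\rho/n$ times each winning stake. ∎

Say that a set $T\subseteq[n]$ is *at par* if $C(x\mathbf 1_T)=x|T|$ for all $x>0$.

**Theorem 1 (Adaptivity equals hindsight).** *Take any joint law, any valid $C$, and any acceptance rule that accepts all states of sufficiently small notional. Then*
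$$\max_{\text{adaptive }Q}\Pr[L(Q)>C(Q)]=\Pr[S\text{ is not at par}].$$
*A trader who knows $X$ in advance can do no better.*

*Proof.* Let $T$ be at par, let $q$ be any state, and take $x>\max_iq_i$. By (1),
$$C(q)\ge C(x\mathbf 1_T)-\sum_{i\in T}(x-q_i)=\sum_{i\in T}q_i.\tag{2}$$
So when $S$ is at par, no state produces a loss.

By convexity, $C(x\mathbf 1_T)/x$ is nondecreasing in $x$. Hence there are $t>0$ and $\rho\in(0,1)$ such that $C(x\mathbf 1_T)\le x(|T|-2\rho)$ for all $x\le t$ and all $T$ not at par. Shrink $t$ until all states of notional at most $t$ are accepted, and run Lemma 1. If $S$ is not at par, it is nonempty. With $x=\min_{i\in S}Q_i$, (1) gives
$$C(Q)\le C(x\mathbf 1_S)+\sum_{i\in S}(Q_i-x)+\sum_{i\notin S}Q_i\le L(Q)-\rho x.\qquad∎$$

If all $p_i<\sigma_2$, then $C^*(\mathbf 1_T)\le\mu(\mathbf 1_T)/\sigma_2<|T|$ for nonempty $T$. The LPs of puAMM can then be made to lose whenever any market resolves YES. On $100$ independent markets with $p=0.02$, this has probability $0.867$, against $\sigma_2=0.10$.

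**Corollary 1 (Least adaptive premium).** *In the setting of Theorem 1, let $k$ be the least integer with $\Pr[|S|>k]\le\sigma_2$. A valid permutation-invariant $C$ satisfies (P2) for all adaptive flows if and only if $C(q)$ is at least the sum of the $k$ largest entries of $q$, for every $q$. That sum is itself a valid cost function.*

*Proof.* By (1) and (2), subsets of a set at par are at par. By symmetry, the sets at par are those up to some size. Theorem 1 shows that (P2) holds exactly when this size is at least $k$. By (1) and (2), this is equivalent to the stated floor. The floor is a maximum of linear functions with coefficients in $\{0,1\}$, so it is valid. ∎

On $n$ i.i.d. markets with $p$ fixed, $k=pn+O(\sqrt n)$. The full symmetric basket can still be sold near fair value. But any order on at most $k$ markets, placed on an empty book, must cost its entire payout.

## 5 Solvency Analysis

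### 5.1 Default Frequency

Default requires a loss of size $K$, so tiny stakes cannot cause it by themselves. They can, however, prepare one large trade.

**Theorem 2 (Default frequency).**

*(a) Take $n$ i.i.d. markets with probability $p<\sigma_2$, and an integer $k\ge1$ with $p^{k+1}<\sigma_1$. Some adaptive flow makes puAMM default with probability at least $p\,\Pr[\operatorname{Bin}(n-1,p)\ge k]$.*

*(b) Under Assumption 3, $\Pi(1)\ge\bar p$ for every $\sigma_1$, and $\Pi(1)\to\bar p$ as $\sigma_1\to0$.*

*Proof of (a).* Choose $\rho>0$ with $\rho+p^{k+1}/\sigma_1<1$. Run Lemma 1 on the first $n-1$ markets with $t=K/2$. Then buy an amount $y$ of market $n$ that brings $f$ to exactly $K$. Such a $y$ exists because $f$ is continuous and homogeneous and $f(e_n)=\min(1,p/\sigma_1)-p/\sigma_2>0$. Also $y\ge K/2$, since $f(q)\le\mathbf 1^\top q$.

Suppose that market $n$ and at least $k$ others win. Fix the resulting state $q$ and winner set $T$. Put $a=\sum_{i\in T}q_i$ and $x=\min_{i\in T}q_i$. The positions outside $T$ total at most $\rho x$. So for every $z\in\{0,1\}^n$,
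$$q\cdot z\le a-x+\rho x+x\,\mathbf 1\{z_i=1\text{ for all }i\in T\}.$$
Taking CVaR gives
$$C^*(q)+K=R_{\sigma_1}(q)\le a-x\,(1-\rho-p^{k+1}/\sigma_1)<a.$$
The realized payout is $a$, so the AMM defaults. ∎

*Proof of (b) (sketch).* The lower bound is (a) with $n\to\infty$. For the upper bound, an accepted book is a bounded number of heavy positions plus a negligible remainder. The gate reserves for all heavy positions winning, so default essentially requires the first of them to win. The complete proof is in Appendix A.2.

*Example.* Take $(n,p,\sigma_1,\sigma_2)=(100,0.02,0.01,0.10)$. Buy $1.05^{\,i-99}K/50$ of each market $i\le99$ until one wins. For a reserve of 100,000 dollars, these positions run from about 17 to 2,000 dollars. If the winning position is $x$, the positions total at most $21x\le0.42K$.

Now fill the gate with $y\ge0.58K$ units of market $100$. Taking $\eta=y$ in the definition of CVaR gives $R_{\sigma_1}\le y+21xp^2/\sigma_1=y+0.84x$. If market $100$ wins, the payout is $y+x$. The default probability is thus $0.02\,(1-0.98^{99})\approx0.0173$.

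### 5.2 The Reserve Threshold

The shortfalls in Theorem 2 are small, which suggests that a small capital buffer might restore (P1). In the worst case it does not.

**Theorem 3 (Reserve threshold).** *Under Assumption 3, fix $w\in(0,1]$ and $\Lambda\ge1$. The following hold for all sufficiently small $\sigma_1$, with constants $c,\gamma>0$ that do not depend on $\sigma_1$.*

*(a) If $\Lambda<1+w$, then $\Pi_w(\Lambda)\ge c\,\sigma_1\log(1/\sigma_1)$. In particular, the same bound holds for $\Pi(\Lambda)$ when $\Lambda<2$.*

*(b) If $\Lambda>1+w$, then $\Pi_w(\Lambda)\le\sigma_1^{1+\gamma}$.*

*(c) If $\Lambda>2$, then $\Pi(\Lambda)\le(1+o(1))\,\sigma_1/\sigma_2$. If also $\bar p\le\sigma_2/20$, then $\Pi(\Lambda)\le\sigma_1$.*

In (a), the trader starts logarithmically many parlays, each with winning probability of order $\sigma_1$. The last bet of a parlay is placed only if its earlier bets have won, so the gate never sees more than one complete parlay.

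*Proof of (a).* Let $K=1$, $k=\lfloor1/w\rfloor$ and $y=1-kw\in[0,w)$. Choose $\varepsilon>0$ with $(1-\varepsilon)(1+w)-\varepsilon>\Lambda$, and put
$$p_0=\min(\bar p,\ \varepsilon\sigma_2/3),\qquad u=\frac{\varepsilon\sigma_1}{2(2k)^{k+1}}.$$
Let $a_1<\dots<a_m$ be the powers of two in $[(u/p_0)^{1/k},\,u^{1/(k+1)}]$, and let $a_j'=u/a_j^k$. Then $a_j\le a_j'\le p_0$ and $m=\Theta(\log(1/\sigma_1))$.

The first market, the *opener*, has probability $p_0$. It is followed by $m$ rounds. Round $j$ has $k$ *legs* of probability $a_j$, then one *closer* of probability $a_j'$. The trader buys $(1-\varepsilon)y$ of the opener and $(1-\varepsilon)w$ of each leg in turn. In the first round whose legs all win, the trader buys $(1-\varepsilon)w$ of the closer and stops.

Fix a state $q$ reached in round $j$. It holds legs of total probability at most $2ka_j$, and at most one closer. Let $N$ count the winners among these markets under the supplied law. Then
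$$\mathbb E(N-k)_+\le\mathbb E\binom N{k+1}\le(2ka_j)^{k+1}+(2ka_j)^ka_j'\le\varepsilon\sigma_1.$$
Since $L(q)\le1-\varepsilon+(N-k)_+$, we get $R_{\sigma_1}(q)\le1$. So every trade is accepted. For small $\sigma_1$, the premium is at most $\mu(q)/\sigma_2\le(2p_0+2ka_m)/\sigma_2\le\varepsilon$.

Each round is reached with probability at least $1-2a_m\ge\frac12$. Independently of this, the opener and that round's legs and closer all win with probability $p_0u$. The payout is then at least $(1-\varepsilon)(1+w)$, which exceeds the premium by more than $\Lambda$. These events are disjoint across rounds, so $\Pi_w(\Lambda)\ge mp_0u/2$. ∎

With $w=1$ and capital $K$, winning claims in this construction receive only about half of their payout. Parts (b) and (c) are proved in Appendix A.4, using the next result.

### 5.3 Adaptivity Is Worth One Claim

**Theorem 4 (One-claim inequality).** *For all $w,b,\varepsilon>0$ there are $\gamma,\sigma_0>0$ with the following property. Let $\sigma\le\sigma_0$, and take any number of independent markets with $p_i\le\frac12$. If $Q$ is predictable and always satisfies $0\le Q_i\le w$ and $B_\sigma(Q)\le b$, then*
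$$\Pr[\,L(Q)>R_\sigma(Q)+w+\varepsilon\,]\le\sigma^{1+\gamma}.$$

*Proof (sketch).* Chernoff bounds remain valid for predictable weights. It therefore suffices to compare the Chernoff threshold of a fixed book with its CVaR. Up to $\varepsilon$, the first exceeds the second by at most one claim, much as a fractional knapsack solution exceeds an integral one by at most one item. The complete proof is in Appendix A.3.

The construction in Theorem 3(a) shows that $w$ cannot be replaced by a smaller multiple of $w$.

## 6 Deployment

### 6.1 Marking to Market

An operator might add a second gate that uses the revealed outcomes. It would require the CVaR of the total payout at level $\sigma_1$, conditional on those outcomes, to be at most $C^*(q)+K$. This does not restore (P1), even on identically distributed markets.

**Proposition 1.** *Fix $\sigma_2$ and $\Lambda\in[1,\frac32)$. For all small $\sigma_1$ there are i.i.d. markets, with probability of order $\sigma_1$, and an adaptive flow that passes both gates and has*
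$$\Pr[L(Q)>C^*(Q)+\Lambda K]=\Omega(\sigma_1\log(1/\sigma_1)).$$

The proof is in Appendix A.5.

### 6.2 An Exponential Gate

The standard martingale argument gives a repair at every $\sigma_1$, at some cost in leverage. It compares the premium with that of independent LMSRs.

**Proposition 2.** *On independent markets, let $\theta=\log(1/\sigma_1)/K$ and replace the gate $f(q)\le K$ by*
$$\Psi(q):=\sum_i\log\big(1-p_i+p_ie^{\theta q_i}\big)\le\theta\,C^*(q).$$
*Then (P1) holds for every adaptive flow. On $n$ i.i.d. markets with $p,\sigma_1,\sigma_2$ fixed, this gate accepts notional $\Omega(\sqrt n)\,K$.*

*Proof.* Conditioning market by market gives $\mathbb Ee^{\theta L(Q)-\Psi(Q)}=1$. On default the exponent exceeds $\theta K$, so Markov's inequality gives (P1). Now take $q=(x/\sqrt n)\mathbf 1$ with $x$ fixed. As $n\to\infty$, $\Psi(q)/\theta-\mu(q)\to\theta p(1-p)x^2/2$. By the central limit theorem, $C^*(q)-\mu(q)$ tends to a positive multiple of $x$. So a small fixed $x$ is accepted for all large $n$. ∎

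In the example of §5.1, $C^*(\mathbf 1)\approx4.715$. The symmetric state with $\theta q_i=1.58$ has $\Psi\approx7.43$ and $\theta C^*\approx7.45$, so it is accepted. Its leverage is $34.3$, against the $55.34$ certified for fixed books in [1].

## 7 Discussion

*What the constructions show.* They violate the guarantees but are not profitable. Under independence, $\mathbb EL(Q)=\mathbb E\mu(Q)\le\mathbb EC^*(Q)$ for every adaptive flow. The losses in Theorem 1 can be minute, and its stakes can span a doubly exponential range, so a minimum order size limits that construction. The shortfalls in Theorem 3(a) are of order $K$, but its logarithmic factor overtakes the constants only for very small $\sigma_1$.

*Open questions.* We have not determined the exact order of $\Pi(\Lambda)$ for $1<\Lambda\le2$. We do not know whether $\Pi(\Lambda)\le\sigma_1$ eventually holds for all $\Lambda>2$ without the condition $\bar p\le\sigma_2/20$. With the second gate of §6.1, our results place the threshold between $\frac32$ and $2$.

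## 8 Conclusion

The statewise guarantees of puAMM do not extend to trading between resolutions. LP non-loss becomes as demanding as protection against a trader with hindsight. On independent rare-event markets, solvency of order $\sigma_1$ can be recovered, and as $\sigma_1\to0$ the capital needed is twice the reserve, or the reserve plus the position cap if that is smaller.

## Appendix A Omitted Proofs

Throughout, $K=1$ and the markets are independent. Write $q_A$ for $q$ with the entries outside $A$ set to zero, and $v(q)=\sum_ip_i(1-p_i)q_i^2$. The *mass* of a set $A$ is $\sum_{i\in A}p_i$.

We use these standard properties of CVaR.

- It is monotone, subadditive, nonincreasing in $\sigma$, at least the mean, and $(1/\sigma)$-Lipschitz in $L^1$.
- $\Pr[Y>\operatorname{CVaR}_\sigma(Y)]\le\sigma$.
- If $Y\ge0$, then $\operatorname{CVaR}_\sigma(Y)\le\mathbb EY/\sigma$, with equality when $\Pr[Y>0]\le\sigma$.
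- If $Y\ge0$ and $x>0$, then $\operatorname{CVaR}_\sigma(Y)\ge x\min(1,\Pr[Y\ge x]/\sigma)$.

Also, $\operatorname{CVaR}_\sigma(Y)$ is the maximum of $\mathbb E[\zeta Y]$ over densities $0\le\zeta\le1/\sigma$. Multiplying optimal densities gives, for disjoint $A,A'$ and $s,t\in(0,1]$,
$$R_{st}(q_{A\cup A'})\ge R_s(q_A)+R_t(q_{A'}).\tag{3}$$
The same inequality holds for $B$. Taking $t=1$ gives $B_\sigma(q_A)\le B_\sigma(q)$.

Goldstein [14] shows that a sum of independent centered variables $\xi_i$ with total variance $v$ is within Wasserstein-1 distance $\sum_i\mathbb E|\xi_i|^3/v$ of $N(0,v)$. Let $g(\tau)$ be the CVaR of a standard normal at level $\tau$, so that $g(\tau)\to\infty$ as $\tau\to0$. The Lipschitz property then gives
$$g(\tau)\sqrt{v(q)}\le B_\tau(q)+\max_iq_i/\tau.\tag{4}$$

### A.1 The Structure of Accepted Books

**Lemma 2.** *Let $r\in(0,\frac12]$, $\delta>0$ and $\sigma\le r^k$, where $k=\lceil4/\delta\rceil+1$. If $b>0$ and $B_\sigma(q)\le b$, then the set $A=\{i:p_i\le r,\ q_i>\delta b\}$ satisfies $\mu(q_A)\le rb/(1-r)$.*

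*Proof.* Start from singletons and repeatedly merge two groups of mass at most $r/2$. This partitions $A$ into groups $A_j$ of mass at most $r$, all but at most one of mass above $r/2$. Each group has
$$B_r(q_{A_j})=\mu(q_{A_j})(1-r)/r,$$
and this exceeds $\delta b/4$ for all but at most one group. By (3), these values sum to at most $b$ over any $k$ or fewer groups. So there are fewer than $k$ groups, and summing over all of them proves the claim. ∎

For $\delta\in(0,\frac12)$, divide a book into *dust*, *long shots* and *heavy* positions:
$$D=\{i:q_i\le\delta\},\qquad G=\{i:q_i>\delta,\ p_i\le\delta\},\qquad H=\{i:q_i>\delta,\ p_i>\delta\}.$$
For a predictable $Q$, the class of market $i$ is known before $X_i$ is revealed.

**Lemma 3.** *Under Assumption 3, fix $\delta\in(0,\frac12)$ and $b>b_0:=(1-\bar p)/(1-\bar p/\sigma_2)$. For all small $\sigma_1$, every accepted state $q$ satisfies:*

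*(i) $B_{\sigma_1}(q)\le b$;*

*(ii) $v(q_D)\le v_\delta:=(b+1)^2/g(\delta)^2$;*

*(iii) $\mu(q_G)\le2\delta b$ and $\mu(q_{G\cup H})\le\bar pb/(1-\bar p)$;*

*(iv) $\prod_{i\in H}p_i\ge c_\delta:=\delta^{b/\delta^2}$.*

*Proof.* (i) Let $\beta=B_{\sigma_1}(q)$, which we may assume positive. For a small fixed $\tau$, let $A=\{i:q_i>\tau\beta\}$. Lemma 2 with $r=\bar p$ gives
$$B_{\sigma_2}(q_A)\le(1/\sigma_2-1)\,\mu(q_A)\le(1-1/b_0)\,\beta.$$
For $\sigma_1\le\tau$, (4) gives $\sqrt{v(q_{A^c})}\le2\beta/g(\tau)$. Hence $B_{\sigma_2}(q_{A^c})\le2\beta/(\sigma_2g(\tau))$. By subadditivity,
$$\beta=f(q)+B_{\sigma_2}(q)\le1+\Big(1-\frac1{b_0}+\frac2{\sigma_2g(\tau)}\Big)\beta.$$
This forces $\beta\le b$ once $\tau$ is small enough.

Part (ii) is (4) with $\tau=\delta$. Part (iii) is Lemma 2 with $\delta/b$ in place of $\delta$, applied at $r=\delta$ and at $r=\bar p$. Part (iv) follows from $\delta^2|H|\le\mu(q_H)\le b$. ∎

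### A.2 Proof of Theorem 2(b)

The lower bound follows from (a) with $p=\bar p$ and $n\to\infty$.

For the upper bound, fix $b>b_0$. Write $H_\delta$ for the heavy set of $Q$ at parameter $\delta$, and put $Z_\delta=\sum_{i\notin H_\delta}Q_i(X_i-p_i)$. The dust part of $Z_\delta$ is a martingale with second moment at most $v_\delta$. The long-shot part has expected absolute value at most $2\mathbb E\mu(Q_G)$. So for small $\sigma_1$,
$$\mathbb E|Z_\delta|\le e(\delta):=\sqrt{v_\delta}+4\delta b,$$
and $e(\delta)\to0$ as $\delta\to0$.

Fix $0<\delta<\eta<\frac12$. For $\sigma_1\le c_\delta$, (3) and Lemma 3(iv) give
$$C^*(Q)+1\ge R_{\sigma_1}(Q)\ge\sum_{i\in H_\delta}Q_i+\mu(Q_{H_\delta^c}).$$
Default therefore implies $Z_\delta>\sum_{i\in H_\delta}Q_i(1-X_i)$. Since $C^*\ge\mu$, it also implies $L(Q)-\mu(Q)>1$. On default, one of three cases occurs.

- $H_\eta$ is empty. Then $Z_\eta>1$, which has probability at most $e(\eta)$.
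- The first market of $H_\eta$ loses. Since $H_\eta\subseteq H_\delta$, we get $Z_\delta>\eta$, which has probability at most $e(\delta)/\eta$.
- The first market of $H_\eta$ wins. It is selected before its outcome is revealed, so this has probability at most $\bar p$.

Thus $\limsup\Pi(1)\le\bar p+e(\eta)+e(\delta)/\eta$. Let $\delta\to0$ and then $\eta\to0$. ∎

### A.3 Proof of Theorem 4

We first show that a Bernoulli sum is likely to fall at most about one claim below its mean, without rising much above it.

**Lemma 4.** *Let $X_i$ be independent Bernoulli variables with means $\pi_i$. Let $0\le q_i\le w$ and $\sum_i\pi_iq_i^2\le V$, and put $Y=\sum_iq_i(X_i-\pi_i)$. For $h>0$ and $c=h^2/(V+h^2)$,*
$$\Pr[-w-h\le Y\le h]\ge c^3/2.$$

*Proof.* Call this probability $\beta$. We may assume $\beta<c/2$. By Cantelli's inequality, $\Pr[Y\le h]\ge c$ and $\Pr[Y\ge-h]\ge c$. So each of the events $Y<-w-h$ and $Y>h$ has probability at least $c/2$.

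Let $\phi$ equal $0$ below $-h$, equal $1$ above $h$, and be linear in between. Then $\operatorname{Var}\phi(Y)\ge c^2/4$. The Efron–Stein inequality [15] bounds the variance by the sum of the expected one-coordinate conditional variances, which gives
$$\operatorname{Var}\phi(Y)\le\sum_i\pi_i\,\mathbb E\big[\mathbf 1\{X_i=0\}\,(\phi(Y+q_i)-\phi(Y))^2\big].$$
Each increment is at most $q_i/(2h)$, and vanishes unless $-w-h\le Y\le h$. So the right side is at most $V\beta/(4h^2)$. Hence $\beta\ge c^2h^2/V\ge c^3$. ∎

Now put $\ell=\log(1/\sigma)$ and
$$\bar m=b+w+2,\qquad M=\frac4\varepsilon,\qquad\gamma=\min\Big(\frac14,\frac\varepsilon{16\bar m}\Big),\qquad h=\min\Big(1,\frac\gamma{2M}\Big).$$
Below, "small $\sigma$" depends only on $w,b,\varepsilon$. Let $q$ be any value that $Q$ takes. By (4) with $\tau=\frac12$, we have $\sum_ip_iq_i^2\le2v(q)\le V_0$ for a constant $V_0=V_0(w,b)$. Define
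$$\psi_q(\theta)=\sum_i\log\mathbb Ee^{\theta q_i(X_i-p_i)},\qquad m=\psi_q',\qquad I(\theta)=\theta m(\theta)-\psi_q(\theta).$$
On $[0,\infty)$, the functions $m$ and $I$ are continuous, nondecreasing and zero at $0$. Also $\psi_q\ge0$, and $\psi_q(\theta)/\theta$ is nondecreasing.

*Step 1: fixed books.* We claim that, for small $\sigma$,
$$0\le\theta\le M\ell\ \text{ and }\ I(\theta)\le(1-\gamma)\ell\quad\Longrightarrow\quad m(\theta)\le B_\sigma(q)+w+2h.\tag{5}$$
Suppose not. Decrease $\theta$ until $m(\theta)=B_\sigma(q)+w+2h\le\bar m$. Let $Y=L(q)-\mu(q)$ and tilt the law by the density $e^{\theta Y-\psi_q(\theta)}$. The markets remain independent, with means $\pi_i\ge p_i$ satisfying $\sum_i(\pi_i-p_i)q_i=m(\theta)$. Hence $\sum_i\pi_iq_i^2\le V_0+w\bar m$.

By Lemma 4, the event $m(\theta)-w-h\le Y\le m(\theta)+h$ has tilted probability at least a constant $\beta>0$. On this event $Y>B_\sigma(q)$, and the density is at most $e^{I(\theta)+\theta h}\le e^{(1-\gamma/2)\ell}$. So under the original law,
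$$\Pr[L(q)>R_\sigma(q)]\ge\beta\sigma^{1-\gamma/2}.$$
For small $\sigma$ this exceeds $\sigma$, which is impossible. This proves (5).

*Step 2: adaptive books.* Now let $Y=L(Q)-\mu(Q)$. For each fixed $t$, predictability gives $\mathbb Ee^{tY-\psi_Q(t)}=1$. By Markov's inequality and a union bound,
$$tY-\psi_Q(t)\le(1+2\gamma)\ell\quad\text{for all integers }1\le t\le M\ell,\tag{6}$$
except with probability $M\ell\sigma^{1+2\gamma}\le\sigma^{1+\gamma}$.

Fix an outcome satisfying (6), and let $q$ be its book. Let $\theta$ be the largest number in $[0,M\ell]$ with $I(\theta)\le(1-\gamma)\ell$. If $\theta<M\ell$, then (5) gives $(1-\gamma)\ell=I(\theta)\le\theta\bar m$, so $\ell/\theta\le2\bar m$. In either case $\theta$ is at least a constant times $\ell$. For small $\sigma$, the integer $t=\lfloor\theta\rfloor$ is therefore positive and satisfies $(1+2\gamma)/t\le(1+3\gamma)/\theta$. By (6),
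$$Y\le\frac{\psi_q(\theta)+(1+3\gamma)\ell}\theta=m(\theta)+\frac{(1+3\gamma)\ell-I(\theta)}\theta.$$
If $\theta=M\ell$, the last term is at most $2/M=\varepsilon/2$. Otherwise it equals $4\gamma\ell/\theta\le8\gamma\bar m\le\varepsilon/2$. Since $2h\le\varepsilon/2$, (5) yields $Y\le B_\sigma(q)+w+\varepsilon$. ∎

### A.4 Proof of Theorem 3(b) and (c)

Part (b) follows from Theorem 4, Lemma 3(i), and $R_{\sigma_1}(Q)\le C^*(Q)+1$.

For (c), write $\Lambda=2+2\varepsilon$, and call $L(Q)>C^*(Q)+\Lambda$ a default. Fix $b>b_0$, and fix $\delta\in(0,\frac12)$ with $2\delta b/\sigma_2\le\varepsilon$. Let
$$J=\{i\in G:Q_i>1+\varepsilon\},\qquad T=[n]\setminus(H\cup J),$$
and let $N$ be the number of winners in $J$.

*Step 1: default with $N=0$.* Put $\sigma'=\sigma_1/c_\delta$. By monotonicity, (3) and Lemma 3(iv),
$$C^*(Q)+1\ge R_{\sigma_1}(Q)\ge\sum_{i\in H}Q_i+R_{\sigma'}(Q_T).$$
So default with $N=0$ implies $L(Q_T)>R_{\sigma'}(Q_T)+1+2\varepsilon$. The book $Q_T$ is predictable, has entries at most $1+\varepsilon$, and satisfies $B_{\sigma'}(Q_T)\le b$. By Theorem 4, this event has probability at most $(\sigma')^{1+\gamma}=o(\sigma_1)$.

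*Step 2: the mass of $J$.* Fix an accepted state $q$. By (3) and subadditivity,
$$R_{\sigma_1}(q)\ge R_{\sigma_1/\sigma_2}(q_J)+R_{\sigma_2}(q_{J^c}),\qquad R_{\sigma_2}(q)\le R_{\sigma_2}(q_{J^c})+\mu(q_J)/\sigma_2.$$
Subtracting and using Lemma 3(iii) gives $R_{\sigma_1/\sigma_2}(q_J)\le1+\varepsilon$. Every position in $J$ exceeds $1+\varepsilon$, so $\Pr[L(q_J)>0]<\sigma_1/\sigma_2$. A fixed set of mass $\lambda$ contains a winner with probability at least $1-e^{-\lambda}$. So the mass of $J$ is at most
$$\bar\lambda:=-\log(1-\sigma_1/\sigma_2)=(1+o(1))\,\sigma_1/\sigma_2.$$
By predictability, $\mathbb EN$ is the expected mass of $J$. Hence $\Pr[N\ge1]\le\mathbb EN\le\bar\lambda$. Together with Step 1, this proves the first claim of (c).

*Step 3: the case $\bar p\le\sigma_2/20$.* Here we may take $b=1.1(1-\bar p)>b_0$. Choose $\delta$ so small that also $b+2\delta b\le1.11$ and $5v_\delta/(4\varepsilon^2\sigma_2)\le0.01$.

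Let $J'=\{i\in J:Q_i>\frac32\}$. Every accepted $q$ has $R_{\sigma_1}(q_{J'})\le b+2\delta b\le1.11$. Hence $\Pr[L(q_{J'})>0]\le0.74\,\sigma_1$. As in Step 2, under adaptive flow $J'$ contains a winner with probability at most $(0.74+o(1))\sigma_1$.

Let $U=L(Q_{(G\cup H)\setminus J})$ and $Z=L(Q_D)-\mu(Q_D)$. Write $N_i,U_i,Z_i$ for the partial sums through market $i$. At each step only one of the three can change, and which one is known in advance. On every path:

- the conditional mean increments of $N_i$ total at most $\bar\lambda$;
- those of $U_i$ total at most $1.1\bar p$, by Lemma 3(iii);
- those of $Z_i^2$ total at most $v_\delta$, by Lemma 3(ii).

Expanding each product into its increments and conditioning gives
$$\mathbb E\binom N2\le\bar\lambda\,\mathbb EN\le\bar\lambda^2,\qquad\mathbb E[NU]\le1.1\bar p\,\mathbb EN+\bar\lambda\,\mathbb EU\le2.2\,\bar p\bar\lambda,$$
$$\mathbb E[NZ^2]\le v_\delta\,\mathbb EN+\bar\lambda\,\mathbb E\max_iZ_i^2\le5v_\delta\bar\lambda.$$
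The last step is Doob's inequality, $\mathbb E\max_iZ_i^2\le4\mathbb EZ^2$.

Suppose that default occurs with $N=1$ and no winner in $J'$. Then $L(Q_J)\le\frac32$. Since $C^*(Q)\ge\mu(Q_D)$, we get $U+Z>\frac12+2\varepsilon$. So $NU>\frac12$ or $NZ^2>4\varepsilon^2$. By Markov's inequality, this has probability at most
$$4.4\,\bar p\bar\lambda+\frac{5v_\delta\bar\lambda}{4\varepsilon^2}\le(0.23+o(1))\,\sigma_1.$$
The cases $N=0$ and $N\ge2$ contribute $o(\sigma_1)$. In total, $\Pi(\Lambda)\le(0.97+o(1))\,\sigma_1$. ∎

### A.5 Proof of Proposition 1

Choose $\varepsilon>0$ with $\frac32(1-\varepsilon)-\varepsilon>\Lambda$. Let $u$ be the largest power of two not exceeding $\varepsilon\sigma_1/4$, and give every market probability $u$. Let $a_1<\dots<a_m$ be the powers of two in $[u^{1/2},u^{1/3}]$, and put $a_j'=u/a_j$. Then $m=\Theta(\log(1/\sigma_1))$.

Round $j$ has $a_j/u$ legs followed by $a_j'/u$ closers. The trader buys $(1-\varepsilon)/2$ of each leg, just before it resolves, until some leg wins. The trader then buys $1-\varepsilon$ of each closer of that round in the same way, and stops at the first winning closer or at the end of the round.

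Fix a state $q$ reached in round $j$. Let $N$ and $N'$ count the winners among its legs and closers under the supplied law. Then
$$L(q)-(1-\varepsilon)\le(N/2+N'-1)_+\le\binom N3+NN'+\binom{N'}2.$$
The legs held have mass at most $2a_j$. So the right side has mean at most
$$(2a_j)^3/6+2a_ja_j'+(a_j')^2/2\le4u\le\varepsilon\sigma_1.$$
Hence $R_{\sigma_1}(q)\le1$, and the original gate accepts. At each purchase, the resolved claims pay at most $\frac12$, and there is one unresolved position, of size at most $1$. The conditional CVaR is thus at most $\frac12+u/\sigma_1\le1$, and the second gate accepts too.

For small $\sigma_1$, the premium is at most $3u^{1/3}/\sigma_2\le\varepsilon$. Round $j$ is reached and produces both a winning leg and a winning closer with probability at least $\frac12\cdot\frac{a_j}2\cdot\frac{a_j'}2=u/8$. The payout is then $\frac32(1-\varepsilon)$, which exceeds the premium by more than $\Lambda$. These $m$ events are disjoint, so their union has probability at least $mu/8=\Omega(\sigma_1\log(1/\sigma_1))$. ∎
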